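\documentclass{amsart}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\cyc}{cyc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Zeros of the expansion coefficients for inverse moments]{Zeros of the expansion coefficients for inverse moments of the binomial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $r$-th inverse moment of the positive binomial distribution has an asymptotic expansion in inverse powers of the mean, whose $k$-th coefficient is a polynomial in the failure probability. For positive integer $r$ we prove that all zeros of these polynomials are real and simple. In particular, permutations with a prescribed number of cycles have a real-rooted excedance polynomial. For every fixed non-integer $r>0$ the proportion of real zeros tends to $5/6$ as $k\to\infty$, and the remaining sixth is asymptotically distributed along an explicit closed curve.
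\end{abstract}

\maketitle

\section{Introduction}

Inverse moments appear whenever one divides by a random count, for instance in life testing or in sampling with a random sample size. For the binomial distribution with $q=1-p$ they are given by
\begin{equation}
f_r(n)=\sum_{j=1}^n\binom nj p^jq^{n-j}\frac1{j^r},\qquad r>0 .
\end{equation}
\v Znidari\v c~\cite{Znidaric} obtained an expansion of $f_r(n)$ for large $n$ in which integer and non-integer powers $r$ are treated alike. Rearranged in powers of the mean, it has the form
\begin{equation}
f_r(n)\sim\sum_{k=0}^\infty\frac{A_{k,r}(q)}{(np)^{k+r}},
\label{eq:exp}
\end{equation}
where $A_{k,r}$ is a polynomial of degree at most $k$. He listed the first few of these polynomials for $r=1,2,3$. For example,
\begin{equation}
\begin{gathered}
A_{3,1}=q(1+4q+q^2),\qquad A_{3,2}=5q(1+6q+3q^2),\\
A_{3,3}=15q(1+8q+6q^2).
\end{gathered}
\label{eq:examples}
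\end{equation}
The first of these is an Eulerian polynomial, and all three have only real zeros. We ask whether this continues for all $k$ and $r$.

The answer depends on whether $r$ is an integer. If $r$ is a positive integer, or if $r>k-1$, then all zeros of $A_{k,r}$ are real and simple (Theorem~\ref{th:real}). If $r>0$ is fixed and is not an integer, then $A_{k,r}$ has $5k/6+o(k)$ real zeros and $k/6+o(k)$ non-real ones (Theorem~\ref{th:56}). The limiting distribution of the non-real zeros does not depend on $r$. It lives on the curve $|\Log q|=2\pi$, $|q|>1$, along which $|q|$ varies between $e^{\sqrt3\pi}\approx231$ and $e^{2\pi}\approx535$. We also find the limiting distribution in the transition between the two cases, where $r=o(k)$ is exponentially close to a positive integer (Theorem~\ref{th:limit}).

The fraction $5/6$ has a geometric origin. The generating function of the $A_{k,r}$ has a singularity at $-\Log q$. For non-integer $r$ and $|q|>1$ it also has branch points at $\pm2\pi i$. Zeros collect where two singularities are equally close to the origin, and the argument of $\Log q$ turns out to be uniformly distributed. Negative $q$ correspond to the line $\Im\Log q=\pi$, which leaves the circle of radius $2\pi$ at the angle $\pi/6$.

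Earlier work falls into two groups. On the side of inverse moments, Marciniak and Weso\l owski~\cite{MW} identified the $A_{k,1}$ as Eulerian polynomials, and Jones and Zhigljavsky~\cite{JZ} expressed the coefficients for the Poisson distribution by Stirling numbers. Further expansions were given by Wuyungaowa and Wang~\cite{WW} and by Audenaert~\cite{Audenaert}. On the side of zeros, Frobenius~\cite{Frobenius} showed that the Eulerian polynomials have real and simple zeros. Their asymptotic location was studied by Sobolev~\cite{Sobolev}, and their limiting log-Cauchy distribution is derived by Melotti~\cite{Melotti} and by Jalowy, Kabluchko and Marynych~\cite{JKM}. For integer $r$ the polynomial $A_{k,r}$ counts permutations with $r$ cycles by excedances, an enumeration that goes back to Foata and Sch\"utzenberger~\cite{FS}; see also~\cite{RR}. The results closest to Theorem~\ref{th:real} are due to Brenti. He proved that the excedance polynomial of one conjugacy class has only real zeros~\cite{Brenti93}, and that so does $\sum_{\sigma\in S_N}x^{\cyc\sigma}q^{\exc\sigma}$ for each $x>0$~\cite[Theorem~7.5]{Brenti00}. Neither result covers a prescribed number of cycles, since real zeros need not survive summation over classes or extraction of the coefficient of $x^r$. We have not found the zeros of $A_{k,r}$ treated for $r\ne1$. A limit set made of a real interval and a curve is known for other families, such as the rescaled Euler polynomials of Boyer and Goh~\cite{BG}.

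Section~\ref{sec:coef} collects formulas for the coefficients. Integer powers are treated in section~\ref{sec:int} and non-integer powers in section~\ref{sec:nonint}. In section~\ref{sec:other} we apply the results to Poisson and negative binomial distributions.

\section{Expansion Coefficients for Binomial Distribution}
\label{sec:coef}

Throughout, $p=1-q$, also when $q$ is complex. We write $(a)_k$ for the Pochhammer symbol, $[s^k]$ for the coefficient of $s^k$, and
\[
L(x)=-\log(1-x),\qquad y=y(s)=1-e^{-s}.
\]
For $q\ne1$ and small $s$ put
\begin{equation}
X(s)=\int_0^s\frac{du}{1-qe^u}=L(y/p),\qquad H(s)=\frac{pX(s)}s,\qquad c_k=[s^k]H(s)^r,
\label{eq:XH}
\end{equation}
where $H(0)^r=1$. The facts in this section are routine, and we prove them for completeness.

\begin{lemma}
\label{lem:gf}
For fixed $r>0$ and $0<q<1$, expansion (\ref{eq:exp}) holds with
\begin{equation}
A_{k,r}(q)=(r+1)_k\,p^kc_k=(r+1)_k\sum_{j=0}^k\gamma_jb_j\,p^{k-j},
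\label{eq:A}
\end{equation}
where $\gamma_j=[x^j](L(x)/x)^r$ and $b_j=[s^k](y/s)^ry^j$.
\end{lemma}

\begin{proof}
Let $\xi$ be the binomial variable and $m=np$ its mean. Define $t$ by $\mathbb E(e^{-x\xi})=e^{-mt}$. Then $q+pe^{-x}=e^{-pt}$, so $x=X(pt)=tH(pt)$. As $x$ runs over $(0,\infty)$, $t$ increases from $0$ to $t_*=\log q/(q-1)$. Hence
\begin{equation}
f_r(n)=\frac1{\Gamma(r+1)}\int_0^\infty x^r\,\mathbb E(\xi e^{-x\xi})\,dx
=\frac m{\Gamma(r+1)}\int_0^{t_*}t^rH(pt)^re^{-mt}\,dt.
\label{eq:watson}
\end{equation}
The singularity at $t_*$ is integrable, and Watson's lemma gives the first equality in (\ref{eq:A}). The second follows by expanding $H^r=(y/s)^r\bigl(L(y/p)/(y/p)\bigr)^r$ in powers of $y/p$.
\end{proof}

Formula (\ref{eq:A}) defines $A_{k,r}(q)$ as a polynomial in both $q$ and $r$. Since $b_k=1$, we have $A_{k,r}(1)=(r+1)_k\gamma_k$.

\begin{lemma}
\label{lem:rec}
We have $A_{0,r}=1$, $A_{k,0}=0$ for $k\ge1$, and
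\begin{equation}
A_{k+1,r}=A_{k+1,r-1}+(k+r)qA_{k,r}+q(1-q)A_{k,r}'.
\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
The initial values are clear. Let $0<q<1$ and $r>1$, and let $s>0$ be small. From $X=s+\log(1-q)-\log(1-qe^s)$ we get $\partial_sX=1/p+q\,\partial_qX$. Multiply this by $X^{r-1}/\Gamma(r)$, insert
\[
\frac{X^r}{\Gamma(r+1)}=\sum_{k\ge0}A_{k,r}(q)\frac{(s/p)^{k+r}}{\Gamma(k+r+1)},
\]
and compare the coefficients of $s^{k+r}$. This gives (\ref{eq:rec}), which extends to all $q$ and $r$ as a polynomial identity.
\end{proof}

An excedance of a permutation $\sigma$ is an index $j$ with $\sigma(j)>j$. Let $\exc\sigma$ and $\cyc\sigma$ denote the numbers of excedances and of cycles.

\begin{corollary}
\label{cor:exc}
For a positive integer $r$,
\begin{equation}
A_{k,r}(q)=\sum_{\sigma\in S_{k+r},\ \cyc\sigma=r}q^{\exc\sigma}.
\end{equation}
\end{corollary}

\begin{proof}
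Add a new largest letter to a permutation of $k+r$ letters with $j$ excedances. It either becomes a fixed point or is placed in a cycle after one of the old letters. Of the latter $k+r$ choices, $j$ keep the number of excedances and the others raise it by one. So the right side satisfies (\ref{eq:rec}), with the same initial values.
\end{proof}

\section{Zeros for Integer Powers}
\label{sec:int}

We keep $k\ge1$ fixed and represent $A_{k,r}$ by a polynomial in two variables that does not depend on $r$. It comes from the trivariate second-order Eulerian polynomials of Dumont~\cite{Dumont},
\begin{equation}
C_1=x_1x_2x_3,\qquad C_{k+1}=x_1x_2x_3(\partial_1+\partial_2+\partial_3)C_k.
\label{eq:C}
\end{equation}
The polynomial $C_k$ is symmetric and homogeneous of degree $2k+1$. It has non-negative coefficients and degree at most $k$ in each variable. Therefore
\[
T_k(a,b,c)=(abc)^kC_k(1/a,1/b,1/c)
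\]
is a symmetric homogeneous polynomial of degree $k-1$ with non-negative coefficients. By (\ref{eq:C}), $T_1=1$ and
\begin{equation}
T_{k+1}=k(a+b+c)T_k-(a^2\partial_a+b^2\partial_b+c^2\partial_c)T_k.
\label{eq:T}
\end{equation}
In particular $T_k(0,0,1)=1$. Put
\[
R_k(v,z)=T_k(v,v+1,v+z).
\]
This polynomial has non-negative coefficients and total degree $k-1$. Its constant term and its coefficient of $z^{k-1}$ equal $1$, and its coefficient of $v^{k-1}$ is positive.

To rewrite (\ref{eq:T}), use
\begin{multline*}
a^2\partial_a+b^2\partial_b+c^2\partial_c=(a+b)(a\partial_a+b\partial_b+c\partial_c)\\
-ab(\partial_a+\partial_b+\partial_c)+(c-a)(c-b)\partial_c
\end{multline*}
together with Euler's identity. The result is
\begin{equation}
R_{k+1}=\bigl((k+2)v+1+kz\bigr)R_k+v(v+1)\partial_vR_k+z(1-z)\partial_zR_k.
\label{eq:R}
\end{equation}

The next Lemma refines the connection between Stirling numbers and second-order Eulerian polynomials, for which see Gessel and Stanley~\cite{GS}.

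\begin{lemma}
\label{lem:rep}
Let $B_{k,r}(z)=z^kA_{k,r}(1/z)$, and let $\Lambda_{k,r}$ be the linear functional on polynomials in $v$ given by $\Lambda_{k,r}v^j=\binom{k+r}{k+j+1}$. Then for $k\ge1$ and all $r$,
\begin{equation}
B_{k,r}(z)=\Lambda_{k,r}R_k(v,z).
\label{eq:rep}
\end{equation}
\end{lemma}

\begin{proof}
For $k=1$ both sides equal $\binom{r+1}2$. Recurrence (\ref{eq:rec}) is equivalent to
\[
B_{k+1,r}-B_{k+1,r-1}=\bigl(r+kz+z(1-z)\partial_z\bigr)B_{k,r}.
\]
Pascal's rule gives $\Lambda_{k+1,r}-\Lambda_{k+1,r-1}=\Lambda_{k,r}$. The operator $(k+2)v+1+v(v+1)\partial_v$ sends $v^j$ to $(k+j+2)v^{j+1}+(j+1)v^j$. The value of $\Lambda_{k,r}$ on this polynomial is $r\Lambda_{k,r}v^j$, because
\[
(k+j+2)\binom{k+r}{k+j+2}=(r-j-1)\binom{k+r}{k+j+1}.
\]
Applying $\Lambda_{k,r}$ to (\ref{eq:R}) thus shows that the right side of (\ref{eq:rep}) obeys the same recurrence as the left side. Both sides are polynomials in $r$ that vanish at $r=0$, so they agree by induction on $k$.
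\end{proof}

Part (a) of the following Lemma is a form of the stability of $C_k$, which is due to Haglund and Visontai~\cite{HV}.

\begin{lemma}
\label{lem:stable}
(a) If $\Im v\ge0$ and $\Im z\ge0$, and $v,z$ are not both real, then $R_k(v,z)\ne0$.

(b) If $v$ is real and $z<0$, then $R_k$ and $\partial_zR_k$ do not both vanish at $(v,z)$.
\end{lemma}

\begin{proof}
Let $\varphi_k(t)=C_k(x_1+t,x_2+t,x_3+t)$, so that $\varphi_{k+1}=\varphi_1\varphi_k'$.

(a) Suppose that all $x_j$ lie in the open lower half-plane. Then the zeros of $\varphi_1$ lie in the open upper half-plane, and by the Gauss--Lucas theorem so do those of every $\varphi_k$. Hence $\varphi_k(0)\ne0$. This proves (a) when $\Im v>0$. The case of real $v$ follows from Hurwitz's theorem, since $R_k$ is monic in $z$.

(b) Suppose that both vanish at $(v_0,z_0)$. The numbers $a=v_0$, $b=v_0+1$, $c=v_0+z_0$ are distinct. We first show that $\partial_vR_k(v_0,z_0)\ne0$. Otherwise $\partial_cT_k$, $(\partial_a+\partial_b)T_k$ and, by Euler's identity, $(a\partial_a+b\partial_b)T_k$ all vanish at $(a,b,c)$. So $T_k$ vanishes there together with its gradient.

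If $abc\ne0$, take $(x_1,x_2,x_3)=(1/a,1/b,1/c)$. Then $0$ is a multiple zero of $\varphi_k$, and $\varphi_1(0)\neq0$. However, $\varphi_1$ has simple real zeros. If $\varphi_j$ has only real zeros of multiplicity at most two, then $\varphi_j'$ has only simple real zeros by Rolle's theorem. By induction, every $\varphi_j$ has only real zeros of multiplicity at most two, and its multiple zeros are zeros of $\varphi_1$. This is a contradiction.

If one of $a,b,c$ is zero, call the other two $\alpha$ and $\beta$. By symmetry and the identity $T_k(0,\alpha,\beta)=\alpha^{k-1}R_k(0,\beta/\alpha)$, the polynomial $R_k(0,z)$ has a multiple zero. But (\ref{eq:R}) at $v=0$ is the recurrence of the Eulerian polynomials, whose zeros are simple~\cite{Frobenius}. This is again a contradiction.

Thus $\partial_vR_k(v_0,z_0)\ne0$, and the zero set of $R_k$ is locally the graph of a function $v(z)$ with $v'(z_0)=0$. This function is not constant, because $R_k$ is monic in $z$. So $v(z)=v_0+\kappa(z-z_0)^d+\cdots$ with $\kappa\ne0$ and $d\ge2$. The graph then contains points with $\Im z>0$ and $\Im v>0$, contrary to (a).
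\end{proof}

\begin{lemma}
\label{lem:grace}
Let $\Lambda$ be a linear functional on polynomials in $v$, and suppose that $J(t)=\Lambda(v+t)^d$ is non-zero for all non-real $t$. If $g$ has degree exactly $d$ and no zero with $\Im v\ge0$, then $\Lambda g\ne0$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. If $\Lambda1\ne0$, then $J$ has degree $d$, and $\Lambda g=0$ says that $J(-v)$ and $g(v)$ are apolar. By Grace's theorem~\cite[Chapter~3]{RS}, a closed half-plane containing all zeros of one of two apolar polynomials contains a zero of the other. The half-plane $\Im v\ge0$ therefore rules out $\Lambda g=0$. If $\Lambda1=0$, write $\Lambda g=\tilde\Lambda g'$. Then $J(t)=d\,\tilde\Lambda(v+t)^{d-1}$, and the claim follows from the Gauss--Lucas theorem and induction on $d$.
\end{proof}

\begin{theorem}
\label{th:real}
Let $k\ge1$, and let $r$ be a positive integer or a real number with $r>k-1$. Then $A_{k,r}$ has degree $k$, a simple zero at $0$, and $k-1$ simple negative zeros. The negative zeros of $A_{k,r}$ and $A_{k,r+1}$ strictly interlace.
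\end{theorem}

\begin{proof}
We may assume $k\ge2$. The hypothesis on $r$ gives $\Lambda_{k,r}1>0$ and $\Lambda_{k,r}v^j\ge0$ for $j\le k-1$. By Lemma~\ref{lem:rep}, $B_{k,r}$ has degree $k-1$, non-negative coefficients and a positive constant term. So its real zeros are negative. It suffices to show that all its zeros are real and simple, and that they strictly interlace with those of $B_{k,r+1}$.

Consider
\[
J_r(t)=\Lambda_{k,r}(v+t)^{k-1}=\binom{k+r}{k+1}t^{k-1}\,{}_2F_1(1-k,1-r;k+2;1/t).
\]
The Jacobi polynomial
\[
P_N^{(\alpha,\beta)}(x)=\binom{N+\alpha}N\Bigl(\frac{x+1}2\Bigr)^N{}_2F_1\Bigl(-N,-N-\beta;\alpha+1;\frac{x-1}{x+1}\Bigr)
\]
has $N$ zeros in $(-1,1)$ when $\alpha,\beta>-1$; see~\cite{Szego}. Take $\alpha=k+1$. If $r>k-1$, take $(N,\beta)=(k-1,r-k)$. If $r\le k-1$ is an integer, take $(N,\beta)=(r-1,k-r)$. In both cases we find that all zeros of $J_r$ are real and non-positive.

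The same holds for $J_{r+1}$. Its zeros $-v_1,\dots,-v_{k-1}$ are not all $0$, since its coefficient of $t^{k-2}$ is positive. Comparing coefficients gives $(k+r+1)J_r=(r-k+1)J_{r+1}+tJ_{r+1}'$, that is,
\[
(k+r+1)\frac{J_r(t)}{J_{r+1}(t)}=r-\sum_{j=1}^{k-1}\frac{v_j}{t+v_j}.
\]
The right side is non-real for non-real $t$. Hence every non-trivial real linear combination $\Lambda$ of $\Lambda_{k,r}$ and $\Lambda_{k,r+1}$ satisfies the hypothesis of Lemma~\ref{lem:grace} with $d=k-1$. Let $B(z)=\Lambda R_k(v,z)$ be the corresponding combination of $B_{k,r}$ and $B_{k,r+1}$.

For $\Im z>0$, Lemmas~\ref{lem:stable}(a) and~\ref{lem:grace} give $B(z)\ne0$. So $B$ has only real zeros.

For $z<0$ consider $g(v)=R_k(v,z)+i\,\partial_zR_k(v,z)$, which has degree $k-1$. It has no real zero by Lemma~\ref{lem:stable}(b). If $\Im v>0$, then the zeros of $R_k(v,\cdot)$ lie in the open lower half-plane. Thus $\Im(\partial_zR_k/R_k)<0$ and $\Re(g/R_k)>1$, so $g(v)\neq0$. Lemma~\ref{lem:grace} now gives $B(z)+iB'(z)\ne0$.

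Consequently no combination $B$ has a multiple negative zero. This means that the Wronskian of $B_{k,r}$ and $B_{k,r+1}$ does not vanish on $(-\infty,0)$, which gives both simplicity and strict interlacing.
\end{proof}

For example, $R_3=15v^2+10(1+z)v+1+4z+z^2$, so
\[
A_{3,r}=\binom{r+3}4q(1+4q+q^2)+10\binom{r+3}5q^2(1+q)+15\binom{r+3}6q^3.
\]
This reproduces (\ref{eq:examples}). The negative zeros for $r=1,2,3$ are approximately $\{-3.73,-0.27\}$, $\{-1.82,-0.18\}$ and $\{-1.19,-0.14\}$.

Together with Corollary~\ref{cor:exc} and Newton's inequalities, Theorem~\ref{th:real} gives the following.

\begin{corollary}
For $1\le r\le N$, the excedance polynomial of the permutations in $S_N$ with exactly $r$ cycles has only real zeros. Its coefficients are log-concave and unimodal. The number of excedances of a uniformly chosen such permutation is distributed as a sum of independent Bernoulli variables.
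\end{corollary}

\section{Zeros for Non-integer Powers}
\label{sec:nonint}

We now let $k$ grow and allow $r$ to vary with it. We consider sequences of pairs $(k,r)$ such that
\begin{equation}
k\to\infty,\qquad r/k\to0,\qquad \inf r>0,\qquad |\sin\pi r|^{1/k}\to\theta\in[0,1].
\label{eq:regime}
\end{equation}
A fixed positive integer $r$ has $\theta=0$, and a fixed non-integer $r>0$ has $\theta=1$.

For $q\ne0,1$ write $q=e^{-\lambda}$ with $|\Im\lambda|\le\pi$. The poles of $X'$ are the points of $\lambda+2\pi i\mathbb Z$, so $H$ is holomorphic in $|s|<|\lambda|$. Since $e^{-X}=1-y/p$, every continuation of $X$ can vanish only on $2\pi i\mathbb Z$. Expanding the integrand of (\ref{eq:XH}) in a geometric series along the imaginary axis, we find for integer $j$ that
\begin{equation}
X(2\pi ij)=\begin{cases}2\pi ij,&|q|<1,\\0,&|q|>1.\end{cases}
\label{eq:period}
\end{equation}
The zeros in the second case are simple, as $X'(2\pi ij)=1/p$.

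\begin{lemma}
\label{lem:upper}
Let $|q|\ne0,1$, $0<\rho<|\lambda|$ and $M=\max_{|s|\le\rho}|H(s)|$. For $k\ge2$ and $r>0$,
\[
|c_k|\le\begin{cases}M^r\rho^{-k},&|q|<1,\\ M^r\bigl(\rho^{-k}+|\sin\pi r|(2\pi)^{-k}\bigr),&|q|>1.\end{cases}
\]
\end{lemma}

\begin{proof}
If $|q|<1$ or $\rho\le2\pi$, then $H$ has no zero in $|s|<\rho$, and Cauchy's estimate applies. Otherwise $H^r$ is holomorphic in the disc slit along $\pm i[2\pi,\rho]$. At $s=\pm i\tau$ with $2\pi j<\tau<2\pi(j+1)$, its jump across the slit has modulus
\[
2|\sin\pi jr|\,|H|^r\le2j|\sin\pi r|M^r\le\frac\tau\pi|\sin\pi r|M^r.
\]
In Cauchy's formula the circle contributes at most $M^r\rho^{-k}$. The two slits contribute at most $\pi^{-2}|\sin\pi r|M^r\int_{2\pi}^\infty\tau^{-k}d\tau\le|\sin\pi r|M^r(2\pi)^{-k}$.
\end{proof}

For particular $k$, $r$ and $q$ the contributions of the two slits may cancel. The next Lemma shows that they cannot do so along a whole circle of values of $q$.

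\begin{lemma}
\label{lem:lower}
(a) For $r>0$ and $j\ge1$ we have $\gamma_j\ge r/(2j^2)$.

(b) Assume (\ref{eq:regime}) with $\theta>0$. Then for every fixed $Q>0$,
\[
\liminf\ \max_{|p|=Q}|c_k|^{1/k}\ge\frac\theta{2\pi}.
\]
\end{lemma}

\begin{proof}
(a) We have
\[
x\frac d{dx}\log\frac{L(x)}x=\int_0^1\bigl((1-x)^{-t}-1\bigr)dt.
\]
Since $(t)_j/j!\ge t/j$, the coefficient of $x^j$ in $\log(L(x)/x)$ is at least $1/(2j^2)$. Multiplying by $r$ and exponentiating gives (a).

(b) Below, $K$ denotes constants independent of $k$ and $r$. Note that $K^{r+1}=e^{o(k)}$. For $d\in\{0,1\}$ let
\[
g_d(x)=(L(x)/x)^d(1-x)^{-r/2},
\]
and let $G_d$ be its Taylor polynomial of degree $N=\lceil r\rceil+3$. On $|x|\le1/2$ we have $2^{-1-r/2}\le|g_d|\le2^{1+r/2}$. So the $j$-th Taylor coefficient of $g_d$ has modulus at most $2^{1+r/2+j}$, and
\begin{equation}
|G_d(x)/g_d(x)-1|\le2^{2+r-N}\le\tfrac12\qquad(|x|\le\tfrac14).
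\label{eq:taylor}
\end{equation}
Put $\beta_d=[s^k](y/s)^ry^dG_d(y)$. This is a linear combination of $b_0,\dots,b_{N+1}$. By (\ref{eq:A}) and Cauchy's estimate in the variable $1/p$, we have $\gamma_j|b_j|\le Q^j\max_{|p|=Q}|c_k|$. Using (a), $\gamma_0=1$ and $\inf r>0$, we obtain
\begin{equation}
|\beta_d|\le K^{r+1}\max_{|p|=Q}|c_k|.
\label{eq:beta}
\end{equation}

To bound $\beta_d$ from below, fix $\rho>2\pi/\theta+1$ and apply Cauchy's formula in the disc $|s|\le\rho$ slit along $s=\pm i\tau$, $2\pi\le\tau\le\rho$. As in Lemma~\ref{lem:upper}, the circle and the parts of the slits with $\tau>2\pi+\frac14$ contribute at most
\begin{equation}
K^{r+1}\Bigl(\rho^{-k}+|\sin\pi r|\bigl(2\pi+\tfrac14\bigr)^{-k}\Bigr).
\label{eq:err}
\end{equation}
On the remaining parts, $|y|\le1/4$ and $L(y)=\pm i(\tau-2\pi)$. Moreover $(y/s)^r=e^{-rs/2}h(\tau)^r$ with $h(\tau)=\sin(\tau/2)/(\tau/2)$. The jump of $h^r$ is $-2i\sin(\pi r)|h|^r$, and
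\[
e^{-rs/2}y^dg_d(y)=e^{\mp i\pi r}(\pm i)^d(\tau-2\pi)^d.
\]
By (\ref{eq:taylor}) these two parts together contribute
\begin{equation}
-\frac{\sin\pi r}\pi\Bigl(2\cos\bigl(\pi r+\tfrac\pi2(k-d)\bigr)+\varepsilon\Bigr)I_d,
\label{eq:main}
\end{equation}
where $|\varepsilon|\le1$ and
\[
I_d=\int_{2\pi}^{2\pi+1/4}|h(\tau)|^r(\tau-2\pi)^d\tau^{-k-1}d\tau.
\]
For one of the two values of $d$, the bracket in (\ref{eq:main}) has modulus at least $\sqrt2-1$. Restricting the integral to $[2\pi+\eta,2\pi+2\eta]$, with $\eta>0$ arbitrarily small, shows that $\liminf I_d^{1/k}\ge1/(2\pi)$. For this choice of $d$, the modulus of (\ref{eq:main}) is therefore at least $(\theta/2\pi)^ke^{o(k)}$, while (\ref{eq:err}) is exponentially smaller. Now (\ref{eq:beta}) gives (b).
\end{proof}

\begin{theorem}
\label{th:limit}
Assume (\ref{eq:regime}) and put $\phi_0=\arcsin(\theta/2)$. Give each zero of $A_{k,r}$ the mass $1/k$, counting multiplicities. The resulting measures converge weakly to the distribution $\nu_\theta$ of
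\begin{equation}
q(\phi)=\begin{cases}\exp\bigl(\frac{2\pi}\theta e^{i\phi}\bigr),&|\phi|<\phi_0,\\[2pt]-\exp(\pi\cot|\phi|),&\phi_0<|\phi|<\pi,\end{cases}
\end{equation}
where $\phi$ is uniform on $(-\pi,\pi)$. In particular, $\nu_\theta(\mathbb C\setminus\mathbb R)=\frac1\pi\arcsin(\theta/2)$.
\end{theorem}

\begin{proof}
We use the standard method of logarithmic potentials. Let
\[
D_2=\{q:|q|>1,\ |\lambda|>2\pi/\theta\},\qquad D_1=\mathbb C\setminus\bigl(\overline{D_2}\cup(-\infty,0]\bigr),
\]
where $D_2$ is empty if $\theta=0$. These sets are open and connected, and their union has a complement of area zero. Define
\[
U_k=\frac1k\log\frac{|A_{k,r}(q)|}{(r+1)_k},\qquad
U=\begin{cases}\log|p/\lambda|&\text{on }D_1,\\ \log(\theta|p|/2\pi)&\text{on }D_2.\end{cases}
\]
Each $U_k$ is subharmonic. The function $U$ is harmonic on $D_1$ and on $D_2$, with $U(1)=0$.

Lemma~\ref{lem:upper} gives $\limsup U_k\le U$ almost everywhere. Applying it with $\rho=1$ on large circles $|q|=\text{const}$, and then using the maximum principle, shows that the $U_k$ are uniformly bounded above on compact sets. Also $U_k(1)=k^{-1}\log\gamma_k$, so $\liminf U_k(1)\ge0$ by Lemma~\ref{lem:lower}(a).

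By the compactness theorem for subharmonic functions~\cite[Theorem~4.1.9]{Hormander}, every subsequence has a further subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $V$. Along it, $\limsup\max_EU_k\le\max_EV$ for each compact set $E$. We have $V\le U$ almost everywhere, and hence everywhere on $D_1\cup D_2$ by the sub-mean value property.

Taking $E=\{1\}$ gives $V(1)=U(1)$, so $V=U$ on $D_1$ by the maximum principle. If $\theta>0$, take for $E$ a large circle $|p|=Q$ inside $D_2$. On it $U$ equals the constant $\log(\theta Q/2\pi)$. By Lemma~\ref{lem:lower}(b), $V$ attains this value on $E$, so $V=U$ on $D_2$ as well. Thus $U_k\to U$ in $L^1_{\rm loc}$.

The measures in the Theorem are $\Delta U_k/2\pi$. They converge as distributions to $\Delta U/2\pi$, which is therefore a positive measure of mass at most $1$. We compute it in the local coordinate $w=\log q$. The function $U$ extends continuously across the boundary arcs of $D_1$, and the density on an arc is the jump of the normal derivative divided by $2\pi$.

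Near the arc $w=(2\pi/\theta)e^{i\phi}$, $|\phi|<\phi_0$, we have
\[
U=\log|p|-\log\min(|w|,2\pi/\theta).
\]
The jump is $\theta/2\pi$, which gives the mass $d\phi/2\pi$. Near the half-line $w=x+i\pi$, where $x=\pi\cot\phi$ and $\phi_0<\phi<\pi$, we have
\[
U=\log|p|-\log\min(|w|,|w-2\pi i|).
\]
The jump is $2\pi/(x^2+\pi^2)$, which gives the mass $dx/(x^2+\pi^2)=|d\phi|/\pi$. These two parts make up $\nu_\theta$ and already have total mass $1$. So $\Delta U/2\pi=\nu_\theta$. No mass escapes to infinity, and the convergence is weak.
\end{proof}

For $\theta=0$ this is the log-Cauchy law known for the Eulerian polynomials~\cite{JKM,Melotti}. Theorem~\ref{th:limit} does not distinguish real zeros from zeros close to the real axis. For that we need more precise asymptotics, which we obtain by a contour argument of the kind used in singularity analysis~\cite{FO}.

\begin{lemma}
\label{lem:asym}
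Fix $r>0$ and let $k\to\infty$.

(a) Let $q=e^{-\lambda}$ with $\lambda=x+i\pi$. Uniformly for $x$ in a compact subinterval of $(-\sqrt3\pi,\infty)$,
\[
c_k=\frac{2r(\log k)^{r-1}}k\Bigl(\Re(\omega\lambda^{-k})+o(|\lambda|^{-k})\Bigr),
\]
where $\omega$ is a value of $(p/\lambda)^r$ that is continuous in $x$ and independent of $k$.

(b) For fixed $0<q<e^{2\pi}$, $q\ne1$,
\[
c_k\sim\frac{r(\log k)^{r-1}}k\,(p/\lambda)^r\lambda^{-k}.
\]
If $r$ is an integer, this holds for all $q>0$, $q\ne1$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so small that the only poles of $X'$ in $|s|\le(1+2\delta)|\lambda|$ are $\lambda$ and $\bar\lambda$. In case (b) these coincide. Slit the disc radially outwards from them. If $|q|<1$, then $H$ has no zero in the slit disc, by (\ref{eq:period}). If $|q|\ge1$, then our restrictions give $|\lambda|<2\pi$, and the same holds after decreasing $\delta$. So $H^r$ is holomorphic in the slit disc. For integer $r$ this is true regardless of the zeros of $H$. In case (a), compactness lets us choose $\delta$ and all constants below independently of $x$.

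In Cauchy's formula for $c_k$, the circle $|s|=(1+\delta)|\lambda|$ contributes $O((1+\delta)^{-k}|\lambda|^{-k})$. Next,
\[
\frac d{dt}X(\lambda t)=\frac\lambda{1-e^{\lambda(t-1)}}
\]
differs from $1/(1-t)$ by a function holomorphic at $t=1$. Hence $X(\lambda t)=L(t)+g(t)$, with $g$ holomorphic and bounded near $t=1$. For small $\delta$ we have $\Re(L+g)>0$ on $0<|t-1|\le\delta$, and there
\[
H(\lambda t)^r=\omega\,t^{-r}\bigl(L(t)+g(t)\bigr)^r
\]
with principal powers on the right. Here $\omega$ is a value of $(p/\lambda)^r$. Evaluating at $t=1-\delta$ shows that $\omega$ is continuous in $x$ in case (a) and positive in case (b).

On the two sides of the slit, $t=1+\eta\pm i0$, we have $L(t)=\log(1/\eta)\pm i\pi$. Small circles around $t=1$ contribute nothing in the limit. So this slit contributes
\[
r\omega\lambda^{-k}\int_0^\delta\Bigl(\log\frac1\eta\Bigr)^{r-1}\Bigl(1+O\Bigl(\frac1{\log(1/\eta)}\Bigr)\Bigr)\frac{d\eta}{(1+\eta)^{k+r+1}}.
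\]
The substitution $\eta=u/k$ shows that the integral is asymptotic to $(\log k)^{r-1}/k$. This proves (b). In case (a) the slit from $\bar\lambda$ adds the complex conjugate.
\end{proof}

\begin{theorem}
\label{th:56}
Let $r>0$ be fixed and not an integer. As $k\to\infty$, the polynomial $A_{k,r}$ has $5k/6+o(k)$ real zeros and $k/6+o(k)$ non-real zeros, counted with multiplicity.
\end{theorem}

\begin{proof}
Theorem~\ref{th:limit} applies with $\theta=1$. The open set $\mathbb C\setminus\mathbb R$ has $\nu_1$-measure $1/6$, so there are at least $k/6-o(k)$ non-real zeros.

In Lemma~\ref{lem:asym}(a), as $x$ runs over $(-\sqrt3\pi,\infty)$, the angle $\arg\lambda$ runs monotonically over $(0,5\pi/6)$. Restrict it to $[\eta,5\pi/6-\eta]$ for a small $\eta>0$. There $A_{k,r}(-e^{-x})$ is a positive multiple of
\[
\cos(k\arg\lambda-\arg\omega)+o(1),
\]
where $\arg\omega$ is continuous and independent of $k$. It therefore changes sign at least $k(5/6-2\eta/\pi)-O(1)$ times. As $\eta$ is arbitrary, there are at least $5k/6-o(k)$ real zeros. Since the degree is at most $k$, both bounds are asymptotically exact.
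\end{proof}

The second part of the next Corollary shows that, for non-integer $r$, the condition $r>k-1$ in Theorem~\ref{th:real} has the right order of magnitude.

\begin{corollary}
(a) Let $r>0$. The polynomials $A_{k,r}$, $k\ge1$, all have only real zeros if and only if $r$ is an integer.

(b) For every $\vartheta\in(0,1)$ there is an $\varepsilon>0$ with the following property. If $1\le r\le\varepsilon k$ and $A_{k,r}$ has only real zeros, then $|\sin\pi r|<\vartheta^k$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{th:real} and~\ref{th:56}. If (b) failed, there would be a sequence of polynomials $A_{k,r}$ with only real zeros satisfying (\ref{eq:regime}) for some $\theta\ge\vartheta$. This is impossible, because $\nu_\theta(\mathbb C\setminus\mathbb R)>0$.
\end{proof}

\section{Poisson and negative binomial distributions}
\label{sec:other}

The curve of non-real zeros in Theorem~\ref{th:56} crosses the positive axis at $q=e^{2\pi}$, and this point has a probabilistic meaning. Let $\xi$ satisfy
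\begin{equation}
\mathbb E(e^{-x\xi})=(q+pe^{-x})^{m/p}.
\label{eq:family}
\end{equation}
Its mean is $m$ and its variance is $mq$. The distribution is binomial for $0<q<1$ and $m=np$, and negative binomial for $q>1$. For $q=1$ we read (\ref{eq:family}) as a limit, which gives the Poisson distribution. Part (a) below extends Lemma~\ref{lem:gf} and overlaps with the expansions in~\cite{JZ,MW,WW}. Parts (b) and (c) describe the late terms.

\begin{theorem}
Fix $r>0$ and $q>0$.

(a) As $m\to\infty$,
\[
\sum_{j\ge1}\frac{P(\xi=j)}{j^r}\sim\sum_{k=0}^\infty\frac{A_{k,r}(q)}{m^{k+r}}.
\]

(b) If $r$ is an integer or $q<e^{2\pi}$, then as $k\to\infty$,
\[
A_{k,r}(q)\sim\frac{\Gamma(k+r)}{\Gamma(r)}(\log k)^{r-1}\Bigl(\frac{q-1}{\log q}\Bigr)^{k+r},
\]
where the last factor is $1$ for $q=1$.

(c) If $r$ is not an integer and $q>e^{2\pi}$, then $\limsup_k|A_{k,r}(q)/k!|^{1/k}=(q-1)/2\pi$, and the sequence $A_{k,r}(q)$ changes sign infinitely often.
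\end{theorem}

\begin{proof}
For (a), the computation (\ref{eq:watson}) uses only (\ref{eq:family}). When $q=1$, one replaces $tH(pt)$ by $L(t)$ and $t_*$ by $1$.

For $q\ne1$, part (b) follows from (\ref{eq:A}) and Lemma~\ref{lem:asym}(b). For $q=1$ we have $A_{k,r}(1)=(r+1)_k\gamma_k$. The computation in that Lemma, with $g=0$ and $\omega=1$, gives $\gamma_k\sim r(\log k)^{r-1}/k$.

In case (c) we have $|\lambda|>2\pi$. By (\ref{eq:period}), the only singularities of $H^r$ in $|s|\le2\pi$ are the branch points $\pm2\pi i$. So the series $\sum p^kc_kt^k=H(pt)^r$ has radius of convergence $2\pi/(q-1)$, and it is regular at the positive point of its circle of convergence. By Pringsheim's theorem its coefficients are neither eventually non-negative nor eventually non-positive.
\end{proof}

For a non-integer power, the late terms of the expansion are thus all positive when the ratio of variance to mean is below $e^{2\pi}$, and they take both signs when it is above $e^{2\pi}$.

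\end{document}
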